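# Dimension-Free Duality for Wasserstein Robust Optimization with Known Marginal Distributions

Claude

*Autonomous unpublished manuscript*

When the marginals of a random vector are known, its dependence structure can be hedged by maximizing the expected loss over a $p$-Wasserstein ball of copulas. Gao and Kleywegt showed that this problem has a strong dual with one multiplier function per marginal. We determine how large these multipliers can be. For a continuous transport cost, a nonnegative Borel loss with finite worst-case value, and every $p\in[1,\infty]$, the dual is attained, and the total $L^1$ size of the optimal multipliers obeys a bound in which neither $p$ nor the number of marginals appears. Suppose further that $p$ is finite and that the loss is $L$-Lipschitz for a transport metric dominated by $D$ times the normalized $\ell^r$ distance, with $r\ge p$. Then the joint Sobolev norm of the multipliers is at most $(1+p)LD$. Both constants are best possible over these classes. For finite $r$, the Lipschitz result extends to a continuum of marginals, where a bounded continuous loss can have a duality gap. For such Lipschitz losses, finite $r$ and $p\le2$, the dual linear program built from $N$ observations has mean error at most $16p\sqrt r\,LD/\sqrt N$ in every dimension.

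*Key words:* distributionally robust optimization; Wasserstein distance; copula; dual attainment; multi-marginal optimal transport

## 1. Introduction

A risk manager often has a good estimate of the law of each risk, but only a rough model of how the risks move together. Gao and Kleywegt (2017) proposed to fix the marginals $F_1,\dots,F_K$ and let the copula vary around a nominal copula $\nu$. For a loss $\Psi$, put $\psi(u)=\Psi(F_1^{-1}(u_1),\dots,F_K^{-1}(u_K))$. The worst-case expected loss is

$$
v_P=\sup\big\{\mathbb E_\mu[\psi]:\ \mu\text{ is a copula},\ W_p(\mu,\nu)\le\rho\big\}. \tag{1}
$$

The model is intended for large $K$, often larger than the sample size. Its dual contains $K$ unknown functions, which leads to the following question.

> Can the dual be confined, without any gap, to a set of multipliers whose size does not grow with $K$?

Section 1.1 reviews the known duality theorems, and Section 1.2 reviews what they say about the multipliers.

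### 1.1. Strong Duality with Known Marginals

Theorem 1 of Gao and Kleywegt (2017) establishes equality of the primal and dual values for finite $p$ and an upper semicontinuous loss satisfying a growth condition. A dual minimizer is obtained for Lipschitz data on a compact space. The closest later result is that of Eckstein et al. (2020). It allows finitely many Polish factors, a continuous cost, convex penalties, and an upper semicontinuous loss dominated by a sum of integrable functions. It asserts neither attainment of the dual nor a bound on the multipliers.

For finite $p$, equality and attainment for Borel losses also follow by combining a scalar multiplier with the results of Kellerer (1984). We do not regard that step as new.

Without marginal constraints, see Blanchet and Murthy (2019) and Zhang et al. (2022); the latter also treat $p=\infty$. Sauldubois (2026) studies first-order sensitivity under marginal constraints. Pass (2013) treats a continuum of marginals for a special class of costs.

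### 1.2. Bounds on the Multipliers

The usual tool is the $c$-transform, which Gao and Kleywegt call convexification; see Cheryala et al. (2026) for a recent treatment. It controls one coordinate at a time, through the largest slope of the cost.

**Example 1 (Coordinatewise bounds).** Take the Euclidean metric, $p=2$ and an $L$-Lipschitz loss. The $c$-transform makes each multiplier $f_k$ Lipschitz with constant $L(1+2/\rho)$. This gives

$$
\Big(\sum_k\int_0^1|f_k'|^2\Big)^{1/2}\le\sqrt K\,L\,(1+2/\rho),
$$

which diverges both as $K\to\infty$ and as $\rho\to0$. Theorem 1 below replaces the right side by $3L$.

For $p=1$ and the $\ell^1$ metric, the $c$-transform already gives our derivative bound. It gives nothing for a continuum of marginals, where changing one coordinate has no effect.

### 1.3. Our Approach: Perturbing All Marginals at Once

We compare feasible plans with plans whose marginals are all slightly wrong. Since the correct marginals are uniform, the cost of passing between the two can be computed without reference to $K$.

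The ingredients have precedents. Concavity in the transport budget underlies Zhang et al. (2022). Completion of partial plans is central in Beiglböck et al. (2012). Chen and Roth (2026) derive duality from repairs of nearly feasible plans, and Moameni and Temgoua (2027) derive multipliers from error bounds. Controlling a multiplier by deforming the marginals goes back to Brenier's (1993) construction of the pressure of an incompressible flow.

### 1.4. Our contributions

1. For continuous costs and nonnegative Borel losses with $v_P<\infty$, we prove duality with attainment for all $p\in[1,\infty]$, together with a dimension-free $L^1$ bound on every minimizer. Under the Lipschitz assumption (L) of Section 3, every minimizer also satisfies a Sobolev bound independent of $K$, $\rho$ and $\nu$ (Theorem 1). Neither constant can be lowered (Proposition 1).
2. We extend duality to a continuum of marginals, for metrics dominated by an $L^r$ distance with $p\le r<\infty$ (Theorem 2). Lipschitz losses have attainment with the same constant. Bounded uniformly continuous losses have no gap, while bounded continuous losses can have one.
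3. For $p\le r<\infty$ and a class of losses that includes Lipschitz losses and the mean-CVaR loss, the data-driven dual of Gao and Kleywegt has error $O(N^{-1/2})$ with a dimension-free constant (Theorem 3). This rate is minimax optimal for $p=r=1$.

## 2. Copulas and Transport Plans

Let $Q=(0,1)^K$, and let $\nu$ be a law on $Q$ with uniform marginals. The cost $d:[0,1]^K\times[0,1]^K\to[0,\infty)$ is continuous and vanishes on the diagonal. Fix $\rho>0$ and $p\in[1,\infty]$.

Let $\Gamma$ be the weakly compact set of laws of pairs $(U,Y)$ in $Q^2$ such that $Y\sim\nu$ and every $U_k$ is uniform. Optimal couplings exist, so (1) reads

$$
v_P=v(\rho):=\sup\big\{\mathbb E\psi(U):\ \operatorname{law}(U,Y)\in\Gamma,\ \|d(U,Y)\|_{L^p}\le\rho\big\}.
$$

Write $v_0=\mathbb E\psi(Y)$. For a vector $x$, and for a tuple $\theta$ of functions on $(0,1)$, we use the normalized norms

$$
|x|_r=\Big(\frac1K\sum_k|x_k|^r\Big)^{1/r},\qquad \|\theta\|_r=\Big(\frac1K\sum_k\int_0^1|\theta_k|^r\Big)^{1/r},
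$$

with the usual meaning when $r=\infty$.

Let $h$ be the largest number in $(0,1]$ such that $|u-y|_\infty\le h$ implies $d(u,y)\le\rho$. It exists by uniform continuity. If $d$ comes from a norm in which the cube has diameter $D$, then $h=\min(1,\rho/D)$.

For finite $p$ and $\lambda\ge0$, set $c_\lambda=\lambda(d^p-\rho^p)$. For $p=\infty$, take $\lambda=0$ and let $c_\lambda$ be $0$ on $\{d\le\rho\}$ and $+\infty$ elsewhere. A *multiplier* is a tuple $f$ of integrable Borel functions $f_k:(0,1)\to(-\infty,\infty]$. The dual objective is

$$
J(\lambda,f)=\sum_k\int_0^1f_k+\int\phi_{\lambda,f}\,d\nu,\qquad
\phi_{\lambda,f}(y)=\sup_{u\in Q}\Big[\psi(u)-\sum_kf_k(u_k)-c_\lambda(u,y)\Big].
$$

For finite $p$, this is the objective of Gao and Kleywegt in copula coordinates. Adding constants to the $f_k$ does not change it. If $\psi$ is Borel and bounded below, then $\phi_{\lambda,f}$ is upper semianalytic and has an integrable lower bound, obtained by taking $u=y$. Thus $J$ is well defined.

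## 3. Dual reformulation

Part of the main theorem uses the following assumption.

**(L)** The order $p$ is finite, $r\in[p,\infty]$, and $d$ is a metric such that

$$
d(u,y)\le D|u-y|_r,\qquad |\psi(u)-\psi(y)|\le L\,d(u,y).
$$

Let $q$ be the exponent conjugate to $r$. Derivatives are distributional. When $q=1$, the symbol $\|Kf'\|_1$ means the sum of the total variations of the measures $f_k'$.

**Theorem 1 (Dimension-free strong duality).** *Let $p\in[1,\infty]$, and let $\psi:Q\to[0,\infty)$ be Borel with $v_P<\infty$.*

*(a) We have $v_P=\min_{\lambda,f}J(\lambda,f)$. If $\psi\le B$, some minimizer satisfies $0\le f_k\le(2+1/h)B$ for all $k$.*

*(b) Every minimizer satisfies*

$$
\sum_{k=1}^K\int_0^1(f_k-\inf f_k)\le\frac{v_P}{h}. \tag{2}
$$

*(c) Under (L), every minimizer satisfies $\lambda\le L\rho^{1-p}$ and*

$$
\|Kf'\|_q\le(1+p)LD. \tag{3}
$$

*Replacing each $f_k$ by its right-continuous version gives another minimizer.*

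If $d$ is the ordinary $\ell^r$ distance, then $D=K^{1/r}$, and (3) becomes

$$
\Big(\sum_k\int_0^1|f_k'|^q\Big)^{1/q}\le(1+p)L.
$$

A loss bounded below by a sum of real-valued integrable functions of single coordinates is covered by subtracting that sum.

Theorem 1 also yields equality of values for finite $p$ when $\psi$ is upper semicontinuous and bounded above, and $d$ is only lower semicontinuous, possibly infinite. Apply (a) to $\max(\psi,-n)$ and to continuous costs $d_n\uparrow d$. The approximating dual objectives dominate the original one, and the primal values decrease to $v_P$ by compactness of $\Gamma$.

**Proposition 1 (Sharpness).** *Fix $K\ge2$ and $\varepsilon>0$.*

*(a) For each $p\in[1,\infty]$, there is an instance in which the left side of (2) exceeds $(1-\varepsilon)v_P/h$ for every minimizer.*

*(b) For each finite $p$ and each $r\ge p$, there is an instance satisfying (L) in which $\|Kf'\|_q>(1-\varepsilon)(1+p)LD$ for every minimizer.*

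To prove Theorem 1, we first show that the Lagrangian can be truncated from below without changing its optimal value. This removes the infinite costs at $p=\infty$ and leads to a minimizer. We then test a minimizer against displacements of the nominal plan, which gives (2), and against smooth deformations of feasible plans, which gives (3). The following lemmas and Proposition 1 are proved in the Appendix.

**Lemma 1 (Weak duality).** *Let $\psi$ be bounded below. Let $(U,Y)$ be any pair with $Y\sim\nu$ for which $c_\lambda(U,Y)$ and all $f_k(U_k)$ are integrable. Then*

$$
J(\lambda,f)\ge\mathbb E\psi(U)-\mathbb Ec_\lambda(U,Y)+\sum_k\Big(\int_0^1f_k-\mathbb Ef_k(U_k)\Big).
$$

*In particular, $J\ge v_P$.*

**Lemma 2 (Completing a plan).** *Let $\gamma\in\Gamma$, let $E\subset Q^2$ be Borel, and put $t=\gamma(E)/h$. There is a nonnegative measure $\sigma$ on $\{|u-y|_\infty\le h\}$ such that $\gamma|_{E^c}+\sigma\in(1+t)\Gamma$.*

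**Lemma 3 (Changing the radius).** *Let $p<\infty$ and $\delta,\Lambda\ge0$. If $v(\rho+\delta)-v_0\le\Lambda(\rho+\delta)$, then $v(\rho+\delta)\le v(\rho)+p\Lambda\delta$.*

We use two classical results.

* **Kellerer (1984, Theorem 2.14).** Let $H$ be a bounded Borel function on a finite product of Polish probability spaces. The supremum of $\int H\,d\gamma$ over all couplings equals the infimum of $\sum_i\int g_i$ over integrable Borel functions with $\sum_i g_i(x_i)\ge H(x)$ everywhere. If $0\le H\le C$, we may require $0\le g_i\le C$, by adding constants with sum zero and then truncating.
* **Komlós (1967).** A bounded sequence in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere.

*Proof of Theorem 1.* (a) For finite $p$, the function $s\mapsto v(s^{1/p})$ is nonnegative, nondecreasing and concave. It is finite at $\rho^p$, hence everywhere. Let $\lambda\ge0$ be a supergradient at $\rho^p$. Comparison with $s=0$ gives $\lambda\rho^p\le v_P$. For $p=\infty$, let $\lambda=0$.

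In both cases the function $H(u,y)=\psi(u)-c_\lambda(u,y)$ satisfies

$$
\int H\,d\gamma\le v_P\quad\text{for every }\gamma\in\Gamma\text{ concentrated on }\{H>-\infty\}. \tag{4}
$$

Moreover, $H\le\psi+v_P$ everywhere, and $H\ge0$ when $|u-y|_\infty\le h$.

Set $M=v_P/h$ and $E=\{H<-M\}$. Given any $\gamma\in\Gamma$, take $\sigma$ and $t$ from Lemma 2. Since $\int H\,d\sigma\ge0$, inequality (4) gives

$$
\int_{E^c}H\,d\gamma\le(1+t)v_P=v_P+M\gamma(E).
$$

Equivalently,

$$
\int(H+M)_+\,d\gamma\le v_P+M\qquad\text{for all }\gamma\in\Gamma. \tag{5}
$$

Apply Kellerer's theorem to $H_n=\min\{(H+M)_+,n\}$, with $K$ uniform marginals and the marginal $\nu$. We obtain Borel functions $f^n_k$ and $g^n$, with values in $[0,\sup H_n]$, such that

$$
\sum_kf_k^n(u_k)+g^n(y)\ge H_n(u,y),\qquad \sum_k\int f_k^n+\int g^n\,d\nu\le v_P+M+\frac1n.
$$

By Komlós' theorem on the disjoint union of the $K+1$ spaces, the Cesàro means of a subsequence converge almost everywhere. Define $f_k$ and $g$ at every point as the upper limits of these means. Then $\sum_kf_k(u_k)+g(y)\ge H(u,y)+M$ everywhere, so $\phi_{\lambda,f}\le g-M$.

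Fatou's lemma gives $J(\lambda,f)\le v_P$, and Lemma 1 gives equality. If $\psi\le B$, then $H_n\le2B+B/h$, which proves the pointwise bound.

(b) Let $(\lambda,f)$ be a minimizer. Define the upper semicontinuous functions

$$
f_k^h(s)=\inf\{f_k(s'):\ s'\in(0,1),\ |s'-s|<h\}<\infty.
$$

Restricting the supremum in $\phi_{\lambda,f}$ to $|u-y|_\infty<h$ gives $\phi_{\lambda,f}(y)\ge-\sum_kf_k^h(y_k)$. If $\inf f_k=-\infty$, then $f_k^h=-\infty$ on an interval, and $J=\infty$. We may therefore normalize $\inf f_k=0$, and we have

$$
\sum_k\int_0^1(f_k-f_k^h)\le v_P. \tag{6}
$$

For $\alpha>0$, the set $A=\{f_k<\alpha\}$ is nonempty, and $\{f_k^h<\alpha\}$ is its open $h$-neighborhood $A^h$ in $(0,1)$. We claim that

$$
|A^h\setminus A|\ge h(1-|A|).
$$

This is clear if $A^h=(0,1)$. Otherwise, choose $x\in(0,1)\setminus A^h$ and a point of $\overline A$ nearest to $x$. The open interval of length $h$ running from that point toward $x$ lies in $A^h\setminus A$, which proves the claim.

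Integration over $\alpha$ gives $\int(f_k-f_k^h)\ge h\int f_k$. Together with (6), this proves (2).

(c) Lemma 1 with $U=Y$ gives $\lambda\rho^p\le v_P-v_0\le L\rho$.

Take $\theta_k\in C_c^\infty(0,1)$. For small $t>0$, the maps $T_k(s)=s+t\theta_k(s)$ are diffeomorphisms of $(0,1)$. Let $(U,Y)$ be feasible, and put $TU=(T_k(U_k))_k$. Since $p\le r$ and the marginals of $U$ are uniform,

$$
\|d(TU,U)\|_{L^p}\le\delta:=tD\|\theta\|_r.
$$

Each $T_k(U_k)$ has a bounded density, so Lemma 1 applies to $(TU,Y)$. By Minkowski's inequality,

$$
v_P\ge\mathbb E\psi(U)-L\delta-\lambda\big[(\rho+\delta)^p-\rho^p\big]+\sum_k\int_0^1(f_k-f_k\circ T_k).
$$

Taking the supremum over feasible pairs yields

$$
\sum_k\int_0^1(f_k-f_k\circ T_k)\le L\delta+\lambda\big[(\rho+\delta)^p-\rho^p\big].
$$

Now $\int f_k\circ T_k=\int f_k\,(T_k^{-1})'$, and $(T_k^{-1})'=1-t\theta_k'+o(t)$ uniformly. Divide by $t$ and let $t\to0$ to obtain

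$$
\sum_k\int_0^1f_k\theta_k'\le(L+p\lambda\rho^{p-1})D\|\theta\|_r\le(1+p)LD\|\theta\|_r.
$$

The Riesz representation theorem gives (3).

In particular, each $f_k$ agrees with a right-continuous function $\tilde f_k$ of bounded variation on a set $Z_k$ of full measure. Every $u\in Q$ is a coordinatewise limit from the right of points in $\prod_kZ_k$. Continuity of $\psi$ and $d$ then gives $\phi_{\lambda,\tilde f}\le\phi_{\lambda,f}$, so $(\lambda,\tilde f)$ is a minimizer. □

### 3.1. A Continuum of Marginals

We now let the uncertain object be a random curve. Let $m$ be a Borel probability measure on a Polish index space $I$, let $1\le p\le r<\infty$, and set

$$
Q_m=\{u\in L^r(m):0\le u\le1\}.
$$

This is a Polish space. A random element $U$ of $Q_m$ has a jointly measurable version, and it has *uniform marginals* if $U(t)$ is uniform for $m$-almost every $t$.

Let $\nu$ be a law with uniform marginals, and let $d$ be a metric on $Q_m$ with $d(u,y)\le D\|u-y\|_{L^r(m)}$. Define $v(\rho)$ and $v_P$ as before. A multiplier is now a Borel function $f:I\times[0,1]\to\mathbb R$ with $|f(t,s)|\le C(t)$ for some $C\in L^1(m)$, and

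$$
J(\lambda,f)=\iint f\,ds\,dm+\int\sup_{u\in Q_m}\Big[\psi(u)-\int f(t,u(t))\,m(dt)-c_\lambda(u,y)\Big]\nu(dy).
$$

Lemmas 1 and 3 hold with the same proofs. The feasible set, however, need no longer be compact.

**Theorem 2 (Duality for a continuum of marginals).** *In this setting the following hold.*

*(a) If $\psi$ is $L$-Lipschitz for $d$, then $v_P=\min J$. Some minimizer has $\lambda\le L\rho^{1-p}$ and*

$$
f(t,s)=\int_0^sb(t,s')\,ds',\qquad \|b\|_{L^q(m\otimes ds)}\le(1+p)LD.
$$

*(b) If $\psi$ is bounded and uniformly continuous for $d$, then $v_P=\inf J$.*

*(c) Let $m$ be Lebesgue measure on $[0,1]$, let $d$ be the $L^r$ distance, and let $\rho=1$. There is a continuous $\psi:Q_m\to[0,1]$ with $v_P\le1/2$ and $\inf J=1$.*

Let $X=L^r(m\otimes ds)$, and define $z:Q_m\to X$ by

$$
z(u)(t,s)=\mathbf 1\{u(t)>s\}-(1-s).
$$

This map is bounded, and it is continuous because $\|z(u)-z(y)\|_X^r=\|u-y\|_{L^1(m)}$. The next lemma expresses the cost of correcting the marginals as the norm of a linear function of the law.

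**Lemma 4 (Rearrangement).** *For every random element $U$ of $Q_m$ there is, on an extension of the probability space, an element $U'$ with uniform marginals such that*

$$
\mathbb E\|U'-U\|_{L^r(m)}^r=\|\mathbb Ez(U)\|_X^r.
$$

*Proof of Theorem 2.* (a) Put $R=(1+p)LD$. Let $\mathcal B$ be the class of pairs with $Y\sim\nu$ and $\|d(U,Y)\|_{L^p}\le\rho$, with no condition on the marginals of $U$. For such a pair, put $\delta=D\|\mathbb Ez(U)\|_X$. Lemma 4 gives $\|d(U',U)\|_{L^p}\le\delta$. By Lemma 3 with $\Lambda=L$,

$$
\mathbb E\psi(U)\le v(\rho+\delta)+L\delta\le v_P+R\|\mathbb Ez(U)\|_X.
$$

Thus the convex set $\{(\mathbb Ez(U),\mathbb E\psi(U)):(U,Y)\in\mathcal B\}$ misses the open convex set $\{(x,\alpha):\alpha>v_P+R\|x\|_X\}$. Separate them by a closed hyperplane. It is not vertical, because the open set projects onto $X$. We obtain $b\in X^*=L^q(m\otimes ds)$ with $\|b\|\le R$ and

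$$
\mathbb E\big[\psi(U)-\langle b,z(U)\rangle\big]\le v_P\qquad\text{on }\mathcal B. \tag{7}
$$

For $f(t,s)=\int_0^sb(t,s')\,ds'$, Fubini's theorem gives

$$
\langle b,z(u)\rangle=\int f(t,u(t))\,m(dt)-\iint f\,ds\,dm.
$$

Theorem 1 of Blanchet and Murthy (2019) applies to a bounded continuous function $g$ on a Polish space and a nonnegative continuous cost that vanishes exactly on the diagonal. It gives

$$
\sup_{\mathcal B}\mathbb Eg(U)=\min_{\lambda\ge0}\int\sup_u\,[g(u)-c_\lambda(u,y)]\,\nu(dy).
$$

Take $g=\psi-\langle b,z\rangle$. By (7), $J(\lambda,f)\le v_P$ for some $\lambda$. Lemma 1 gives equality and, with $U=Y$, the bound on $\lambda$.

(b) The Lipschitz functions $u\mapsto\sup_y[\psi(y)-n\,d(u,y)]$ converge uniformly to $\psi$. Both $v_P$ and $\inf J$ are 1-Lipschitz in $\psi$ for the uniform norm, so (a) suffices.

(c) For $n\ge1$ and $x\in[0,1)$, let $u^{n,x}(t)$ be zero when $t\le2^{-n}$, and the fractional part of $2^nt+x$ otherwise. Put

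$$
S_n=\{u^{n,x}:x\in[0,1)\},\qquad \varepsilon_n=4^{-n-1},\qquad \psi(u)=\sup_n\big(1-d(u,S_n)/\varepsilon_n\big)_+.
$$

As $n\to\infty$, elements of $S_n$ converge weakly to the constant $1/2$ while staying at distance at least $1/4$ from it. No such sequence converges in norm. Hence only finitely many terms of the supremum are nonzero near any given point, and $\psi$ is continuous.

Let $U$ have uniform marginals, and let $\pi_n$ be the probability of $E_n=\{d(U,S_n)<\varepsilon_n\}$. Uniformity gives $\mathbb E[U(t);E_n]\ge\pi_n^2/2$ for almost every $t$. On $E_n$ we have $\int_0^{2^{-n}}U(t)\,dt<\varepsilon_n$. Therefore $2^{-n}\pi_n^2/2\le\pi_n\varepsilon_n$, and so

$$
\mathbb E\psi(U)\le\sum_n\pi_n\le\sum_n2^{-n-1}=\frac12.
$$

If $x$ is uniformly distributed, then $u^{n,x}(t)$ is uniform for every $t>2^{-n}$, and $\psi(u^{n,x})=1$. Since $c_\lambda\le0$, Lemma 1 gives

$$
J(\lambda,f)\ge1-2\int_0^{2^{-n}}C(t)\,dt.
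$$

Let $n\to\infty$, and note that $J(0,0)=1$. □

### 3.2. Data-driven Problem and Sample Size

Return to finite $K$. Let $Y^1,\dots,Y^N$ be independent draws from $\nu$, with empirical marginal distribution functions $\hat F_k$. Put $\hat Fu=(\hat F_k(u_k))_k$ and $\hat Q=\prod_k\{Y^1_k,\dots,Y^N_k\}$. Measuring distances between rank vectors, the dual program in Corollary 1 of Gao and Kleywegt (2017) is

$$
\hat v_N=\min_{\lambda\ge0,\,f}\Big\{\lambda\rho^p+\frac1N\sum_{i,k}f_k(Y^i_k)+\frac1N\sum_i\max_{u\in\hat Q}\Big[\psi(u)-\sum_kf_k(u_k)-\lambda\, d(\hat Fu,\hat FY^i)^p\Big]\Big\}.
$$

For continuous $F_k$, it can be formed from $\Psi$ and the observations $F_k^{-1}(Y_k^i)$ alone. A bound through the Wasserstein distance between $\nu$ and its empirical measure would have order $N^{-1/K}$ in high dimension. The next theorem avoids this loss.

**Theorem 3 (Finite-sample duality).** *Let $1\le p\le r<\infty$ and $0<\rho\le D$, and let $d$ be a metric with $d(u,y)\le D|u-y|_r$. Suppose that*

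$$
|\psi(u)-\psi(y)|\le L\,d(u,y)+\sum_k|a_k(u_k)-a_k(y_k)|,
$$

*where $\psi$ is Borel, the $a_k$ are nondecreasing, and $A:=\sum_k\int_0^1\sqrt{s(1-s)}\,da_k(s)<\infty$. With $\Lambda=L+2A/\rho$,*

$$
\mathbb E|\hat v_N-v_P|\le\Big(14p\sqrt r+2(D/\rho)^{p/2-1}\Big)\frac{\Lambda D}{\sqrt N}. \tag{8}
$$

*Conversely, let $p=r=1$, $d(u,y)=D|u-y|_1$, $K\ge2$ and $\rho\le D/24$. There is an $L$-Lipschitz loss for which every estimator of $v_P$ has mean error at least $cLD/\sqrt N$ at some copula $\nu$, where $c>0$ is absolute.*

The integrals defining $A$ are the $J_1$ functionals of Bobkov and Ledoux (2019). They allow unbounded marginals. The proof is in the Appendix.

## 4. Applications

### 4.1. Mean-CVaR portfolio selection

Fix long-only weights $x$ with $\sum_kx_k=1$, a threshold $\tau$, a risk weight $c>0$ and a level $\alpha\in(0,1)$. The loss is

$$
\Psi(\xi)=-x^\top\xi+c\tau+\frac c\alpha(-x^\top\xi-\tau)_+.
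$$

Use $p=1$ and the $\ell^1$ metric. Write $\rho=K\rho_0$, where $\rho_0\in(0,1]$ is the average rank displacement allowed per asset. Theorem 3 applies with $L=0$, $D=K$ and $a_k=(1+c/\alpha)x_kF_k^{-1}$, and gives

$$
\mathbb E|\hat v_N-v_P|\le\frac{32(1+c/\alpha)}{\rho_0\sqrt N}\,\max_k\int_{\mathbb R}\sqrt{F_k(1-F_k)}.
$$

For each fixed decision, the bound is informative even when there are far more assets than observations.

### 4.2. Finitely many multipliers

Under (L), restrict each $f_k$ to be constant on each of $n$ equal subintervals. The resulting duality gap is at most $(1+p)LD/n$.

To see this, take a right-continuous minimizer and replace each $f_k$ by its supremum on every cell. This does not increase $\phi_{\lambda,f}$. It increases $\sum_k\int f_k$ by at most $\|Kf'\|_1/n\le\|Kf'\|_q/n$. Rates of this kind for classical transport appear in Alfonsi et al. (2021). Here the constant is uniform in $K$ and $\rho$.

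## 5. Concluding remarks

The optimal multipliers of problem (1) lie in sets whose size is independent of the number of marginals. For Lipschitz losses, this carries strong duality to random curves, where continuity alone does not suffice.

The constants in (2) and (3) are sharp over the stated classes of costs, and a particular norm may admit smaller ones. We give no derivative bound at $p=\infty$. Theorem 3 concerns a fixed loss, so a guarantee uniform over decisions would need further control of the decision set.

## Appendix. Technical Proofs.

*Proof of Lemma 1.* Integrate the inequality $\phi_{\lambda,f}(Y)\ge\psi(U)-\sum_kf_k(U_k)-c_\lambda(U,Y)$. □

*Proof of Lemma 2.* Put $\varepsilon=\gamma(E)$. If $\varepsilon=0$, take $\sigma=0$. Otherwise, let $\alpha_k$ and $\beta$ be the $u_k$-marginal and the $y$-marginal of $\gamma|_E$. Let $\beta_k$ be the $k$-th marginal of $\beta$.

The measures $\alpha_k+t\,\mathrm{Leb}$ and $\beta_k+t\,\mathrm{Leb}$ have equal mass. Their distribution functions differ by at most $\varepsilon$, and each increases by at least $th=\varepsilon$ across any subinterval of length $h$. Their quantile functions therefore differ by at most $h$. Disintegrate the monotone coupling into a kernel $P_k(y_k,du_k)$, and set

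$$
\sigma(du,dy)=(\beta+t\nu)(dy)\prod_kP_k(y_k,du_k).
$$

This measure is concentrated on $\{|u-y|_\infty\le h\}$. Its $y$-marginal is $\beta+t\nu$ and its $u_k$-marginal is $\alpha_k+t\,\mathrm{Leb}$, as required. □

*Proof of Lemma 3.* Mix a plan of radius $\rho+\delta$, with weight $\theta=(\rho/(\rho+\delta))^p$, and the plan $U=Y$, with weight $1-\theta$. This gives

$$
v(\rho+\delta)-v(\rho)\le(1-\theta)\big(v(\rho+\delta)-v_0\big).
$$

Bernoulli's inequality gives $1-\theta\le p\delta/(\rho+\delta)$. □

*Proof of Lemma 4.* Let $G_t$ be the distribution function of $U(t)$, so that $\mathbb Ez(U)(t,s)=s-G_t(s)$. Take an independent uniform variable $S$, and set

$$
U'(t)=(1-S)\,G_t(U(t)-)+S\,G_t(U(t)).
$$

This is the distributional transform (Rüschendorf 2009). The variable $U'(t)$ is uniform, and $U(t)=G_t^{-1}(U'(t))$ almost surely. Hence

$$
\mathbb E|U'(t)-U(t)|^r=\int_0^1|G_t^{-1}(s)-s|^r\,ds=\int_0^1|G_t(s)-s|^r\,ds.
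$$

The last identity is classical. Both sides are the integral of $r|x-y|^{r-1}$ over the region between the diagonal and the graph of $G_t$, computed by horizontal and by vertical sections. Integrate over $t$ to conclude. □

*Proof of Proposition 1.* Throughout, $S$ is uniform on $(0,1)$.

(a) For small $\tau>0$, put $a=\tau^{1/2}$, $\eta=\tau^{5/4}$ and $\eta'=(2-a)\eta$. Let $Y=(a-S,S,\dots,S)$ when $S<a$, and $Y=(S,\dots,S)$ otherwise. Let $\psi$ be the indicator of the closed set $\{u_1+u_2=a+\eta'\}$.

Consider a plan in $\Gamma$ with $|U-Y|_\infty\le\tau$. On $\{S\ge a\}$ we have $\psi(U)=0$, while on $\{S<a\}$,

$$
\psi(U)\le\frac{(U_1-Y_1)+(U_2-Y_2)+2\tau}{2\tau+\eta'}.
$$

Put $g(s)=\min(s,a+\tau)$. Since $\mathbb Eg(U_k)=\mathbb Eg(Y_k)$,

$$
\mathbb E[U_k-Y_k;S<a]=\mathbb E[g(Y_k)-g(U_k);S\ge a]\le2\tau^2.
$$

The last inequality holds because the integrand is at most $\tau$ and vanishes when $S\ge a+2\tau$. It follows that $\mathbb E\psi(U)\le(2\tau a+4\tau^2)/(2\tau+\eta')$.

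Take $\rho=1$ and $d(u,y)=n(|u-y|_\infty-\tau)_+$, so that $h=\tau+1/n$ for large $n$. As $n\to\infty$, weak limits of feasible plans satisfy $|U-Y|_\infty\le\tau$. By compactness of $\Gamma$ and upper semicontinuity of $\psi$, we can fix $n$ so that $v_P\le(2\tau a+5\tau^2)/(2\tau+\eta')$. As $\tau\to0$, this gives

$$
a-v_P\ge(1-o(1))\,a\eta/\tau>0.
$$

Now let $U_k=\eta+(1-\eta)Y_k$. This pair has zero cost and $\mathbb E\psi(U)=a$, and the marginal densities of $U$ are at most $1/(1-\eta)$. For a minimizer normalized by $\inf f_k=0$, Lemma 1 gives

$$
\sum_k\int_0^1f_k\ge\frac{1-\eta}{\eta}(a-v_P)\ge(1-o(1))\frac a\tau.
$$

Since $a/\tau>v_P/h$, the claim follows.

(b) Let $Y=(S,\dots,S)$. Fix small $b,\tau>0$, let $n$ be a large even integer, and put $\eta=1/(4n)$ and $b'=b+3\eta$. Let $w(s)$ be the distance from $s$ to the set of midpoints $\{(j-\frac12)/n:1\le j\le n\}$. Define

$$
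g(u)=\frac1K\sum_kw(u_k)-\eta.
$$

Then $|g|\le\eta$, the function $g$ is 1-Lipschitz for $|\cdot|_1$, and its mean is zero under every copula. With $x=|u_1-u_2|$, put

$$
\chi_1=\min(4x,1),\qquad \chi_2=\min((4x-1)_+,1),\qquad \psi=b\chi_2-g,\qquad e=\chi_1\,(b'+g),
$$

and

$$
d(u,y)=\max\big\{|\psi(u)-\psi(y)|,\ |e(u)-e(y)|,\ \eta|u-y|_1\big\}.
$$

Assumption (L) holds for every $r\ge p$, with $L=1$ and $D=1+4K(b+4\eta)$. Adding a constant makes $\psi$ nonnegative without changing the minimizers.

Let $T$ move each $s$ toward its nearest midpoint by $\min(\delta,w(s))$, where $\delta=\tau\eta$. Let $U^*$ be obtained by applying $T$ to each coordinate of $(S+\frac12\bmod1,\,S,\dots,S)$. Since $n$ is even, $\chi_1(U^*)=\chi_2(U^*)=1$. Since $w(S)$ is uniform on $[0,2\eta]$,

$$
\mathbb Eg(U^*)=-\delta',\qquad \delta':=\delta(1-\tau/4).
$$

Also $d(U^*,Y)=b'+g(U^*)$. Choose $\rho$ so that

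$$
\rho^p=\mathbb E\,d(U^*,Y)^p=(b')^p-p(b')^{p-1}\delta'+O(\eta^2).
$$

Here and below, $b$ and $\tau$ are fixed while $n\to\infty$.

Let $(U,Y)$ be feasible, and put $\pi=1-\mathbb E\chi_2(U)$. We have $e(Y)=0$, and $\chi_1=1$ wherever $\chi_2>0$. Jensen's inequality therefore gives

$$
\rho^p\ge\mathbb E\big[\chi_2(U)(b'+g(U))^p\big]\ge(b')^p-\pi(b'+\eta)^p.
$$

Hence $\pi\ge p\delta'/b-O(\eta^2)$. Since $\mathbb E\psi(U)=b(1-\pi)$, we conclude that $v_P\le b-p\delta'+O(\eta^2)$.

Take any minimizer, in its right-continuous version. The map $T$ is nondecreasing and moves points by at most $\delta$. Each point of $(0,1)$ is therefore crossed by mass at most $\delta$, and

$$
\sum_k\Big|\int_0^1(f_k\circ T-f_k)\Big|\le\delta\|Kf'\|_1.
$$

Lemma 1 for $(U^*,Y)$ gives $v_P\ge b+\delta'-\delta\|Kf'\|_1$. Consequently,

$$
\|Kf'\|_q\ge\|Kf'\|_1\ge(1+p)(1-\tau/4)-O(\eta).
$$

Let $n\to\infty$ and then $b,\tau\to0$, so that $D\to1$. □

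*Proof of Theorem 3.* By linear programming duality, $\hat v_N$ is the maximum of $\int\psi(u)\,d\gamma$ over plans on $\hat Q^2$ with three properties:

* the $y$-marginal is the empirical measure;
* the $u_k$-marginals are the empirical marginals;
* $\int d(\hat Fu,\hat Fy)^p\,d\gamma\le\rho^p$.

*Step 1: preliminary bounds.* For any coupling of two uniform variables $S,S'$,

$$
\mathbb E|a_k(S)-a_k(S')|\le2\int\min(s,1-s)\,da_k(s).
$$

Thus $v(\rho')-v_0\le L\rho'+2A\le\Lambda\rho'$ for $\rho'\ge\rho$.

By Minkowski's integral inequality, the standard deviation of $a_k(S)$ is at most $\int\sqrt{s(1-s)}\,da_k$. Comparing two independent copies then shows that the standard deviation of $\psi$ under any copula is at most $LD+A$.

Let $\kappa_k=\sup_s|\hat F_k(s)-s|$. Massart (1990) proved that $\mathbb P(\kappa_k>x)\le2e^{-2Nx^2}$. Integrating this bound, and using the second moment when $r<2$, gives

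$$
\big(\mathbb E|\kappa|_r^r\big)^{1/r}\le\sqrt{r/N}.
$$

*Step 2: the bias.* Choose a measurable optimal plan for $\hat v_N$, and average it over the sample. The average belongs to $\Gamma$. Since

$$
d(u,y)\le d(\hat Fu,\hat Fy)+2D|\kappa|_r,
$$

its radius is at most $\rho+2D\sqrt{r/N}$. Lemma 3 gives

$$
\mathbb E\hat v_N-v_P\le2p\sqrt r\,\Lambda D/\sqrt N. \tag{9}
$$

*Step 3: downward deviations.* Fix a feasible plan with value $v_1\ge v_0$. Realize the sample as the second components of independent draws $(U^i,Y^i)$ from it. Let $\hat G_k$ and $\kappa'_k$ be the analogues of $\hat F_k$ and $\kappa_k$ for the $U^i$. Let $\tilde U^i\in\hat Q$ be the point with $\hat F\tilde U^i=\hat GU^i$.

Put $\Delta=D(|\kappa|_r+|\kappa'|_r)$. Then $\mathbb E\Delta\le2D\sqrt{r/N}$, and

$$
d(\tilde U^i,U^i)\le\Delta,\qquad d(\hat F\tilde U^i,\hat FY^i)\le d(U^i,Y^i)+\Delta.
$$

Set

$$
Z=\max\Big\{\rho^p,\ \frac1N\sum_id(U^i,Y^i)^p\Big\},\qquad \theta=\frac{\rho^p}{Z(1+\Delta/\rho)^p}.
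$$

Give weight $\theta$ to the empirical law of the pairs $(\tilde U^i,Y^i)$, and weight $1-\theta$ to that of the pairs $(Y^i,Y^i)$. This mixture is feasible for $\hat v_N$. Writing $m_1=\frac1N\sum_i\psi(\tilde U^i)$ and $m_0=\frac1N\sum_i\psi(Y^i)$, we obtain

$$
v_1-\hat v_N\le|v_1-m_1|+|v_0-m_0|+(1-\theta)\Lambda\rho. \tag{10}
$$

The matching of $U_k^i$ with $\tilde U_k^i$ preserves order. Hence, almost surely,

$$
\frac1N\sum_{i,k}|a_k(\tilde U_k^i)-a_k(U_k^i)|=\sum_k\int|\hat F_k-\hat G_k|\,da_k,
$$

and this quantity has mean at most $2A/\sqrt N$. The first two terms of (10) therefore have total mean at most

$$
\frac{2(LD+A)+2LD\sqrt r+2A}{\sqrt N}\le\frac{4\sqrt r\,\Lambda D}{\sqrt N}.
$$

Next, $1-\theta\le(Z/\rho^p-1)+p\Delta/\rho$, and the variance of $d(U^i,Y^i)^p$ is at most $D^p\rho^p$. Thus

$$
\mathbb E(1-\theta)\le\frac{(D/\rho)^{p/2}+2p\sqrt r\,D/\rho}{\sqrt N}.
$$

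Letting $v_1\uparrow v_P$ gives

$$
\mathbb E(v_P-\hat v_N)_+\le\big(6p\sqrt r+(D/\rho)^{p/2-1}\big)\Lambda D/\sqrt N.
$$

Combining this with (9) and the identity $|x|=x+2(-x)_+$ proves (8).

*Step 4: the lower bound.* Let $\psi$ be $L$ times the $d$-distance to the diagonal. Let $\nu_\alpha$ be the law obtained from $(S,\dots,S)$ by replacing the last $\lfloor K/2\rfloor$ coordinates with $1-S$, with probability $\alpha$.

This reflection has mean cost $\beta=D\lfloor K/2\rfloor/(2K)\ge D/6$, and it raises $\psi$ by exactly $L$ times its cost. For $\alpha\le3/4$, we can reflect a further mass $\rho/\beta\le1/4$. Since always $v_P\le v_0+L\rho$, it follows that $v_P=L(\alpha\beta+\rho)$.

The sample is equivalent to $N$ Bernoulli$(\alpha)$ trials together with independent noise. For $\alpha=\frac12\pm\frac1{8\sqrt N}$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. The two values of $v_P$ differ by at least $LD/(24\sqrt N)$. Every estimator therefore has mean error at least $LD/(96\sqrt N)$ under one of them. □
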